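# Convergence and divergence of the $L^k$ approximation of the functional $\sup_x F(x,Du(x))$

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $g$ a Lipschitz function, and $F(x,p)\ge0$ a function which is convex in $p$. Denote by $\mathfrak F$ the class of all $u\in C(\bar\Omega)\cap W^{1,1}(\Omega)$ with $u=g$ on $\partial\Omega$. Aronsson [1] began the study of the functional $\operatorname{ess\,sup}F(x,Du)$, for $n=1$, by regarding it as the limit of

$$\Big(\int_\Omega F(x,Du)^k\,dx\Big)^{1/k}.$$

Let $u_k$ minimize this integral over $\mathfrak F$. We shall be concerned with two questions. Does the sequence $u_k$ converge? If so, which function does it select?

Subsequences converge to absolute minimizers [3]. Hence the whole sequence converges whenever the absolute minimizer is unique. Uniqueness holds for $F=|p|^2$ [9], and for large classes of convex $F$ with $F(x,0)=\min_pF(x,p)\equiv0$ [2, 12]. It already fails for $F=|p|^2+V(x)$ in one variable [20].

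With $F=e^H$ and a torus in place of $\Omega$, we obtain the approximation which Evans [6] introduced in weak KAM theory. Tran and Yu [18, Open Problem 1] ask whether it converges for every $C^\infty$ Tonelli Hamiltonian $H$. Divergence is known for best $L^k$ approximation from a linear space [5], and for the vanishing viscosity limit [10].

Aronsson assumed throughout [1] that $F$ is smallest when the derivative is zero. This assumption turns out to be decisive.

In section 2 we suppose that $F(x,\cdot)$ has a non-degenerate minimum at $p=0$ and that $F(\cdot,0)\in C^{2n-2}$. We prove that $u_k$ then converges, in every dimension, and we characterize the limit (Theorem 1).

In sections 3 and 4 we let the minimum point move with $x$. We construct a $C^\infty$ Hamiltonian, quadratic and uniformly convex in $p$, for which $u_k$ diverges (Theorem 3). This is done on a torus and for zero boundary values on a ball. The question of Tran and Yu thus has a negative answer. The dimension of the example is large, and we do not determine the smallest possible one.

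In section 5 we show that if $F$ also depends on $u$, as in [1], then a $C^\infty$ example of divergence exists for $n=1$.

## 2. The special case where $F$ is smallest at $p=0$

In this section we write $V(x)=F(x,0)$ and assume:

1) $F$ is continuous and non-negative on $\bar\Omega\times\mathbb R^n$, and convex in $p$.
2) $F(x,p)\ge V(x)+\theta|p|^2$ for $|p|\le1$, where $\theta>0$.
3) $V\in C^{2n-2}(\Omega)$.

By convexity $F\ge V+\theta|p|$ for $|p|\ge1$. So minimizers $u_k$ exist for $k>n$. Comparison with $g$ shows that for each $r$ the $u_k$ with $k\ge r$ are bounded in $W^{1,r}$. Every subsequence therefore has a further subsequence which converges uniformly to a Lipschitz function.

For a Lipschitz function $w$, put

$$h_w(x)=\lim_{r\to0}\ \operatorname*{ess\,sup}_{|y-x|<r}F(y,Dw(y)).$$

This function is upper semicontinuous, $h_w\ge V$, and $h_w\ge F(x,Dw)$ a.e.

**Definition:** A Lipschitz function $u$ is *level minimal* if

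$$\max_S h_u\le\max_S h_w$$

whenever $w$ is Lipschitz, $S=\{u-w=t\}$ is not empty, and $t$ lies outside the smallest interval containing $(u-w)(\partial\Omega)$.

**Lemma 1:** *Every uniform limit $u$ of a subsequence of $u_k$ is level minimal.*

*Proof:* We use the band truncation of [18, Lemma 3.1]. Suppose that $t$ exceeds the boundary values of $u-w$; the other case is symmetric. Let $M>\max_Sh_w$. Choose $\delta>0$ so that $t-2\delta$ still exceeds these values and $h_w<M$ on $\{|u-w-t|\le2\delta\}$.

Put $\psi(s)=\min\{(s-t+\delta)_+,2\delta\}$ and $A_k=\{|u_k-w-t|<\delta\}$. The function $u_k-\psi(u_k-w)$ belongs to $\mathfrak F$. Its gradient is $Dw$ a.e. on $A_k$ and $Du_k$ a.e. elsewhere. For large $k$ in the subsequence we get

$$\int_{A_k}F(x,Du_k)^k\le\int_{A_k}F(x,Dw)^k\le|\Omega|M^k.$$

Also $A_k\supset A=\{|u-w-t|<\delta/2\}$. Hölder's inequality and weak lower semicontinuity give $\|F(x,Du)\|_{L^r(A)}\le|\Omega|^{1/r}M$ for all $r$. Since $A$ is a neighbourhood of $S$, we have $h_u\le M$ on $S$. ∎

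Now let $u,v\in\mathfrak F$ be level minimal, and suppose that $f=u-v$ has a positive maximum. For $t\in J=(0,\max f)$, the set $S_t=\{f=t\}$ is a non-empty compact subset of $\Omega$. The definition, applied to both functions, allows us to put

$$\lambda(t)=\max_{S_t}h_u=\max_{S_t}h_v .$$

Both $\lambda$ and $\nu(t)=\max_{S_t}V$ are upper semicontinuous, and $\nu\le\lambda$.

**Lemma 2:** *$\lambda=\nu$ on $J$.*

*Proof:* We first prove this at any point $t$ where, for some $K\ge0$,

$$\lambda(s)\le\lambda(t)+K(s-t)_+\quad\text{for } s \text{ near } t. \tag{1}$$

If it fails, then $V\le\lambda(t)-\eta$ near $S_t$ for some $\eta>0$. In the spirit of [9], we change the dependent variable. Take $A>K/\eta$, $z=e^{-Av}$ and $w=v+\varepsilon z$, with $\varepsilon$ small. Then $Dw=(1-\varepsilon Az)Dv$, and convexity gives

$$h_w\le(1-\varepsilon Az)h_v+\varepsilon AzV.$$

Choose $x_0\in S_t$ with $h_u(x_0)=\lambda(t)$, and let $S$ be the level set of $u-w$ through $x_0$. For small $\varepsilon$ it is close to $S_t$ and is allowed in the definition. On $S$ we have $f-t=\varepsilon(z-z(x_0))<\varepsilon z$, so $h_v\le\lambda(t)+K\varepsilon z$. Hence

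$$h_w\le\lambda(t)+\varepsilon z(K-A\eta)<h_u(x_0)\quad\text{on } S,$$

which is impossible. If (1) holds with $(t-s)_+$ instead, use $w=v-\varepsilon e^{Av}$.

Suppose now that $\nu(t_0)<\lambda(t_0)$. Then $\nu<\lambda(t_0)$ on an open interval $I\ni t_0$. By the case $K=0$, $\lambda$ has no local maximum in $I$ with a value $\ge\lambda(t_0)$. Thus $\lambda(t_1)>\lambda(t_0)$ for some $t_1\in I$, say $t_1>t_0$.

For $s\in I$ with $s\ge t_1$, the maximum of $\lambda$ on $[t_0,s]$ can only be attained at $s$. So $\lambda$ is increasing on $I\cap[t_1,\infty)$. It is therefore differentiable at some interior point $t$ of this interval. There (1) holds, although $\lambda(t)>\lambda(t_0)>\nu(t)$. This is a contradiction. ∎

The next lemma is of Sard's type. For constant $\lambda$, arguments of this kind occur in [7, 16].

We need A. P. Morse's lemma ([14]; see [17, Ch. II, §3]). Let $q\ge1$ and $Z\subset\mathbb R^n$. Apart from a countable set, $Z$ is a countable union of sets $Z_i\subset\varphi_i(B_i)$, where $\varphi_i$ is a $C^1$ map of a closed ball $B_i$ of dimension at most $n$, with the following property. Every $G\in C^q(\mathbb R^n)$ which vanishes on $Z$ satisfies $G(\varphi_i(y))=o(|y-y_0|^q)$, uniformly for $y\in B_i$ and $\varphi_i(y_0)\in Z_i$.

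**Lemma 3:** *Let $U\subset\mathbb R^n$ be open and $V\in C^{2n-2}(U)$. Let $f$ be a locally Lipschitz map of $U$ into a bounded interval $J$, and $\lambda$ a Borel function on $J$. If $|Df|^2\le C(\lambda(f)-V)$ a.e., then $f$ maps $A=\{V=\lambda(f)\}$ onto a null set.*

*Proof:* For real $c$, put $f_c(x)=|\{s\in J: s\le f(x),\ \lambda(s)\le c\}|$. The chain rule gives $|Df_c|^2\le C(c-V)_+$ a.e. The right side is continuous, so this bounds the variation of $f_c$ along every rectifiable curve. Moreover,

$$|f(Z)|\le\operatorname*{osc}_Z f_c\qquad\text{if } Z\subset A\cap\{V\le c\}, \tag{2}$$

because $\lambda\le c$ on $f(Z)$.

Let $\varphi$ be a Lipschitz map of a convex set $Q$ into $U$. Taking $c=\sup_QV\circ\varphi$, we obtain

$$|f(A\cap\varphi(Q))|\le C\operatorname{diam}Q\cdot\big(\operatorname*{osc}_QV\circ\varphi\big)^{1/2}. \tag{3}$$

For $n=1$ the lemma follows by applying (3) to short intervals. Let $n\ge2$.

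Near a point where $DV\ne0$, take a coordinate cube whose first coordinate is $V$. Divide it into $O(1/\eta)$ slices $\{c-\eta\le V\le c\}$. On the face $V=c$ of a slice, $f_c$ is constant. Hence its oscillation on the slice is $O(\eta^{3/2})$. We sum (2) over the slices and let $\eta\to0$. This disposes of the non-critical points.

Let $Z$ be a compact set of critical points of $V$. After multiplying $V$ by a cut-off equal to 1 near $Z$, we apply Morse's lemma to its first derivatives, with $q=2n-3$. Divide $B_i$ into $O(r^{-n})$ convex pieces $Q$ of diameter at most $r$. If $\varphi_i(Q)$ meets $Z_i$, integration along segments gives $\operatorname{osc}_QV\circ\varphi_i=o(r^{2n-2})$. The right side of (3) is then $o(r^n)$. So $f(A\cap Z_i)$ is null. ∎

**Theorem 1:** *Under the conditions 1–3 there is exactly one level minimal function in $\mathfrak F$, and the whole sequence $u_k$ converges uniformly to it.*

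*Proof:* By Lemma 1 and compactness, only uniqueness remains. Let $u,v,f$ be as above. Condition 2 gives $|Du|^2+|Dv|^2\le C(\lambda(f)-V)$ a.e. on $U=f^{-1}(J)$. By Lemma 3, $f(A)$ is null. By Lemma 2, $f(A)=J$. Hence $u-v$ cannot have a positive maximum, and neither can $v-u$. ∎

## 3. Flows which can go round a circle only slowly

For a vector field $X$ and a function $W\ge0$, we call

$$\int\Big(\tfrac14|\dot\gamma-X(\gamma)|^2+W(\gamma)\Big)dt$$

the action of the curve $\gamma$. We want uniformly smooth fields for which one can go round a circle at no cost in a very long time $T$, while a much faster trip costs a fixed amount. A constant drift $1/T$ will not do, since a trip in time $T/100$ then costs only $O(1/T)$.

We shall instead store the position as a number in base $N$. An error in the $m$-th digit changes the number by about $N^{-m}$, and we shall make it cost much more than that. For this, the $m$-th digit must be inspected regularly and must never be stored deeper than level $m$. The Tower of Hanoi with three pegs in a row [15] treats its discs in just this way.

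The construction is a dynamical substitute for Whitney's function [19], which has only finite smoothness; compare Mather's examples [11]. The coding of stacks by affine maps follows Moore [13]. Machines which enforce their own recursive structure go back to Hooper [8]; see also [4].

### 3 A. *The machine*

Put $N=200$. There are three stacks of discs: two *sides*, numbered 0 and 1, and a *middle*. Each disc has a *label*, consisting of a *digit* in $\{0,\dots,N\}$, a *phase* in $\mathbb Z_3$ and a *flag* in $\{I,O\}$. There is also a control state $(r,\tau)\in\mathbb Z_6\times\{I,O\}$.

A step uses the side $r\bmod2$ and then raises $r$ by 1. Its *type* is $I$, $O$ or $\tau$ according as $r\equiv1$, $2$ or $0\pmod3$.

*Type $I$.* The top disc of the side in use is read, and is put on the middle with the same label.

*Type $O$.* The top disc $D$ of the middle and the top disc $D'$ of the side in use are read, and $D$ is put on $D'$. The phase of $D$ is raised by 1. Its flag becomes $I$, $O$ or the flag of $D'$ according as the new phase is 1, 2 or 0. This flag is also stored as $\tau$. In addition, at most one of the following may be done:

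- a *carry*, if the new phase is 0, the digit of $D'$ is $N$ and that of $D$ is less than $N$. The digit of $D'$ becomes 0 and that of $D$ is raised by 1;
- a *tick*, if $r\equiv2\pmod3$ and the digit of $D$ is $N$. This digit becomes 0.

We represent the labels, and likewise the control states, by distinct points $e(\alpha)\in\{-1,1\}^{11}$. In 3 A and 3 B we use the maximum norm. A stack with labels $\alpha_0,\alpha_1,\dots$, counted from the top, has the coordinate $\sum4^{-i}e(\alpha_i)$. Removing, adding and changing a top label correspond to the maps

$$\zeta\mapsto4(\zeta-e(\alpha)),\qquad\zeta\mapsto e(\alpha)+\zeta/4,\qquad\zeta\mapsto\zeta-e(\alpha)+e(\alpha').$$

The control coordinate is changed by maps of the last kind.

Fix an integer $j\ge4$. We add a real coordinate $y$, which is raised by $3^{-j}$ in every step. Any step may include a *feed*. This lowers $y$ by 1 and adds $4^{1-j}(e(\alpha')-e(\alpha))$ to the coordinate of the side not in use, for some pair of labels $\alpha,\alpha'$.

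A *move* $\mu$ is a full description of a step: the control state, the labels read and the options taken. There are finitely many moves. Each gives an affine map $g_\mu$ of $\mathbb R^{45}$ with positive diagonal linear part. Only its translation part depends on $j$, and it converges as $j\to\infty$.

Let $Q_\mu\subset\mathbb R^{45}$ be the box defined as follows. The control and each stack read by $\mu$ lie within $1/3$ of the points $e(\cdot)$ named by $\mu$. The other stacks have norm at most $4/3$, and $0\le y\le1$. Let $Q'_\mu$ be the larger box with $1/2$, $3/2$ and $-1/2\le y\le3/2$ instead.

A *run* is a sequence of points $z_t\in\mathbb R^{45}$, where each step $t$ is of one of two kinds. Either it has a move $\mu_t$ with $z_t\in Q'_{\mu_t}$, and its *error* is $\delta_t=|z_{t+1}-g_{\mu_t}(z_t)|$. Or it has no move, and $\delta_t=1$.

Through a string of moves we follow the discs by means of the types alone. Because of the errors, a label read need not be the label last written on that disc. But the points $e(\cdot)$ are at distance 2 from each other. So if the errors are less than 1, each move starts in the control state left by the preceding one. In particular the sides alternate.

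### 3 B. *The number of ticks*

Let $w_0$ be the empty word and $w_m=w_{m-1}\,I\,w_{m-1}\,O\,w_{m-1}$. An *$m$-period* is a string of $3^m$ moves whose types, except the last, spell $w_m$. An *$m$-train* is a string of consecutive $m$-periods in which all errors are at most $12^{-m}$.

**Lemma 4:** *In an $m$-train, the same pile of discs $D_1,\dots,D_m$ is taken from one side to the other in every period. Only discs of smaller index ever lie above $D_l$. The disc $D_m$ makes one step of type $O$ in each period, and if $m\ge2$, then $D_{m-1}$ lands on $D_m$ in the last third of the period.*

*If $m\le j-3$, each reading of one of these discs, after its first in the train, returns the label last written on it.*

*Proof:* We claim that $w_m$ transfers the top $m$ discs of the side used first to the other side, in their order, and moves no other disc. Indeed, by induction the first $w_{m-1}$ transfers $m-1$ discs. As $w_{m-1}$ has even length, the step $I$ takes $D_m$ to the middle. The second $w_{m-1}$ brings the smaller pile back, the step $O$ puts $D_m$ on the other side, and the third $w_{m-1}$ puts the smaller pile on it.

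The last step of a period uses the side which the pile has left. The next period starts from the side where it lies. This proves the first part.

Suppose that $D_l$ is read at step $t$ and next at step $t'$. Then $t'-t\le3^m$. By induction on $l$, the discs above it are read correctly. Between the two readings, write the coordinate of the stack holding $D_l$ as

$$\sum_{i<h}4^{-i}e(\alpha_i)+4^{-h}\zeta,$$

where $\alpha_0,\dots,\alpha_{h-1}$ are the labels last written on the $h\le m-1$ discs above it. Apart from errors and feeds, step $t$ leaves $\zeta$ within $1/2$ of the point representing the label written on $D_l$, and the following steps do not change $\zeta$.

The bounds on $y$ allow at most four feeds in these steps. So errors and feeds change $\zeta$ by at most

$$4^{m-1}\big(3^m12^{-m}+8\cdot4^{1-j}\big)\le\tfrac14+\tfrac18.$$

At step $t'$, $\zeta$ is within $1/2$ of the point representing the label read. The two labels therefore agree. ∎

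**Lemma 5:** *The number of ticks in a run of $L$ steps is at most*

$$C\Big(1+\sum_t\delta_t^2+L(3N)^{-j}\Big),$$

*where $C$ does not depend on $j$.*

*Proof:* Let $b_m$ be the number of steps with $\delta_t>12^{-m}$, so that $b_m\le144^m\sum\delta_t^2$. Call an $m$-train *regular* if the type of the last step in each period is the flag written on $D_m$ at its step of type $O$ in that period. For $1\le m\le J=j-3$ we construct a family $\mathcal T_m$ of at most $1+b_m$ disjoint regular $m$-trains.

For $m=1$, take the maximal strings with errors at most $1/12$. Shorten them to consist of complete triples with $r\equiv1,2,0\pmod 3$. The rules for the control make them regular 1-trains.

Consider a train in $\mathcal T_m$, where $m<J$. By Lemma 4, the phase of $D_m$ increases by 1 in each period. Group the periods into triples with new phases 1, 2, 0, leaving at most two periods at each end. By regularity, the first two periods of a triple end with the types $I$ and $O$. So each triple is an $(m+1)$-period.

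Discard the triples which contain an error above $12^{-m-1}$. The maximal strings that remain form $\mathcal T_{m+1}$, and there are at most $1+b_{m+1}$ of them. In the third period of such a triple, $D_m$ lands on $D_{m+1}$ with phase 0 and copies its flag. By Lemma 4 the flag is read correctly. Hence the new trains are regular.

Within the trains of $\mathcal T_m$, let $R_m$ count the carries which raise the digit of $D_m$. Let $E_m$ count the steps which change this digit from $N$ to 0. In one train, two steps of the second kind are separated by $N$ of the first. Thus

$$E_m\le R_m/N+1+b_m.$$

There is at most one carry into $D_m$ in each $m$-period, and it requires phase 0. If it occurs within a train of $\mathcal T_{m+1}$, it is therefore counted in $E_{m+1}$. Counting the periods that were left out, we get

$$R_m\le E_{m+1}+7(1+b_{m+1})\quad(m<J),\qquad R_J\le L\,3^{-J}.$$

The number of ticks is at most $E_1+5(1+b_1)$, and iteration gives

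$$E_1\le8\sum_{m=1}^JN^{1-m}(1+b_m)+L(3N)^{-J}.$$

Since $N>144$, the lemma follows. ∎

**Lemma 6:** *There is an infinite run with $z_t\in Q_{\mu_t}$ and $\delta_t=0$ for all $t$, in which any $L$ consecutive steps contain at least $L(3N)^{-j}-3$ ticks.*

*Proof:* Start with three infinite stacks of labelled discs. For the moment ignore $y$ and take no options. All labels are now read correctly, so the grouping in the preceding proof can be carried out for every $m$. Hence the steps from some moment on form an infinite $j$-train.

Start at that moment, put $y=0$, and set the digits of $D_1,\dots,D_j$ equal to 0. Digits have no influence on types. At the last step of each period, $D_j$ is the $j$-th disc on the side not in use. We then raise its digit by 1 by means of a feed. This keeps $y$ in $[0,1]$. We also make every possible tick and every possible carry into $D_1,\dots,D_{j-1}$.

The digit of $D_m$ has an opportunity to be emptied once in every $3^m$ steps. For $m<j$ it is raised at most once in $3^{m+1}$ steps. For $m=j$ it is raised once between two such opportunities. By induction on $m$, a digit which reaches $N$ is emptied at the next opportunity, before it has to be raised again. So the procedure is never blocked.

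The number of ticks made, plus $\sum_{m\le j}N^{-m}\operatorname{digit}(D_m)$, increases by $N^{-j}$ at each feed and is otherwise constant. The sum lies in $[0,2)$, which gives the estimate. ∎

### 3 C. *Passage to vector fields*

**Theorem 2:** *On $\mathbb T^{49}$ there are smooth vector fields $X_j$ converging in $C^\infty$ to a field $X_\infty$, a smooth function $W\ge0$, and numbers $T_j\to\infty$ and $0<c\le1$, with these properties:*

a) *$X_j$ has a forward orbit $\gamma_j$ in $\{W=0\}$ on which the lifted coordinate $x_1$ starts at 0, is non-decreasing, and gains at least $1/2$ in every time interval of length $T_j$.*

b) *If $x_1$ gains at least $1/4$ along a curve of duration $\tau$ and of action $\mathcal A$ with respect to $X_j$ and $W$, then $\mathcal A+\tau/T_j\ge c$.*

*Proof:* We make the choice of moves part of the state. Take disjoint closed intervals $I'_\mu\subset(0,1)$. Let $a_\mu$ be the increasing affine map of $I'_\mu$ onto $[-1,2]$, and put $I_\mu=a_\mu^{-1}[0,1]$. In the variables $\xi=(z,o,o')\in\mathbb R^{47}$, consider the boxes

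$$B_\mu=Q_\mu\times I_\mu\times[0,1],\qquad B'_\mu=Q'_\mu\times I'_\mu\times[-1,2].$$

We map $B'_\mu$ by $\xi\mapsto(g_\mu z,\ a_\mu o,\ a_\mu^{-1}o')$.

Join the identity to these maps by linear interpolation, first in $z$, then in $o'$, then in $o$. Do this smoothly in a time variable $s$, during $1/5\le s\le4/5$. The intermediate maps are invertible. The moving boxes stay disjoint, being separated by $o$ in the first two stages and by $o'$ in the third.

Add a real coordinate $\vartheta$, which increases monotonically by 1 during this time if $\mu$ is a tick, and is constant otherwise. Multiply the velocity fields by cut-offs in $(s,\xi)$ which equal 1 near the respective moving boxes and have disjoint compact supports. For large $j$ the cut-offs can be taken independent of $j$. Adding these fields and $\partial_s$, with $s\in\mathbb R/\mathbb Z$, we obtain $X_j$. The fields converge in $C^\infty$, and $X_j=\partial_s$ for $|s|\le1/5$.

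Put $W=\beta(s)W_0(\xi,\vartheta)$, with smooth non-negative factors. Here $\beta$ is supported in $|s|<1/5$ and $\beta(0)=1$. The function $W_0$ has period 1 in $\vartheta$, vanishes on $\bigcup B_\mu\times\mathbb Z$, and equals 1 outside $\bigcup B'_\mu\times\{\operatorname{dist}(\vartheta,\mathbb Z)\le1/3\}$.

We claim that along every curve the gain in $\vartheta$ satisfies

$$\Delta\vartheta\le C_0\big(1+\mathcal A+\tau(3N)^{-j}\big), \tag{4}$$

with $C_0$ independent of $j$. Cut the curve at the first times when the lift of $s$ reaches the successive integers above its initial value. Since $|\dot s-1|\le1+|\dot s-1|^2/4$, there are at most $2\tau+\mathcal A$ complete pieces.

On any piece, complete or not, $s$ gains at most 1. If its duration is $\tau_t$ and its action $\mathcal A_t$, then $\tau_t\le1+2(\tau_t\mathcal A_t)^{1/2}$. Hence both $\tau_t$ and the change of $\vartheta$ are at most $C(1+\mathcal A_t)$.

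Let $c_0$ be a small constant, and consider a complete piece with $\mathcal A_t\le c_0$. Its duration is $1+O(\sqrt{\mathcal A_t})$. By Gronwall's inequality it stays within $C\sqrt{\mathcal A_t}$ of the orbit with the same initial point. At this point $W_0\neq1$, since otherwise the integral of $W$ would exceed $c_0$.

So the piece starts in some $B'_\mu$, with $\vartheta$ within $1/3$ of an integer. We assign it the move $\mu$. Its error satisfies $\delta_t^2\le C\mathcal A_t$. The integer nearest to $\vartheta$ gains 1 if $\mu$ is a tick, and is otherwise unchanged.

To the other complete pieces we assign no move. For them, $\delta_t^2$ and the change of the nearest integer are at most $C\mathcal A_t$. We have obtained a run, and Lemma 5 gives (4).

Fix an integer $\Lambda\ge8C_0+8$, and put $x_1=\vartheta/\Lambda$ and $T_j=\Lambda(3N)^j$. Then (4) gives b).

For a), use the run of Lemma 6. Start with $s=\vartheta=o'=0$, and with the point $o$ whose itinerary under the maps $a_\mu$ is its sequence of moves. The orbit reproduces the run and stays in $\{W=0\}$.

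Finally, $X_j=\partial_s$ and $W=\beta(s)$ for $\xi$ outside a large cube. We may therefore identify opposite faces of a larger cube and rescale to the standard torus. This changes actions only by bounded factors. ∎

## 4. Divergence for a smooth Hamiltonian

Let $\chi_0$ be a smooth function on $\mathbb R/\mathbb Z$ with values in $[0,1]$, supported in $(0,1/2)$ and equal to 1 on $[1/8,3/8]$. Put $\chi_1(t)=\chi_0(t-1/2)$ and $P=(c,0,\dots,0)$. For $\sigma=0,1$ and $x\in\mathbb T^{49}$, define

$$K_{j,\sigma}(x,p)=|p+P|^2+X_j(x)\cdot(p+P)-W(x)-\chi_\sigma(x_1)/T_j .$$

As $j\to\infty$, both sequences tend to the same Hamiltonian $K_\infty$.

**Lemma 7:** *There are functions $f_{j,\sigma}$ on $\mathbb T^{49}$, uniformly bounded and uniformly Lipschitz, with $K_{j,\sigma}(x,Df_{j,\sigma})\le0$ a.e.*

*Proof:* The Lagrangian of $K_{j,\sigma}$ is

$$\mathcal L(x,\dot x)=\tfrac14|\dot x-X_j|^2+W+\chi_\sigma/T_j-c\,\dot x_1 .$$

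A closed curve which winds $w>0$ times in $x_1$ contains $w$ disjoint passages across an interval of length $1/4$ on which $\chi_\sigma=1$. By Theorem 2 b), $\int\mathcal L\ge0$ on every closed curve.

Let $f_{j,\sigma}(x)$ be the infimum of $\int\mathcal L$ over all curves from a fixed point to $x$. It is finite, and its increment along any curve is at most $\int\mathcal L$. Using segments, we see that it is Lipschitz and that $Df_{j,\sigma}\cdot\dot x\le\mathcal L(x,\dot x)$ for all $\dot x$ wherever it is differentiable. This is the required inequality. The bounds are uniform because the coefficients of $\mathcal L$ are uniformly bounded. ∎

We shall also need a system whose bounded orbits fill a set of positive area that collapses when a parameter vanishes. A slow harmonic oscillator has this property.

Let $y=(q,v)\in(\mathbb R/8\mathbb Z)^2$, with representatives in $[-4,4]^2$. Let $\psi$ be a cut-off equal to 1 on $[-2,2]^2$ and supported in $(-3,3)^2$. Let $W_1\ge0$ be smooth, zero on $[-1,1]^2$ and equal to 1 outside $[-2,2]^2$. For $0\le\omega\le1$, put

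$$G_\omega(y,\pi)=|\pi|^2+\psi(y)\,(v,-\omega^2q)\cdot\pi-W_1(y).$$

**Lemma 8:** *There are uniformly Lipschitz functions $\phi_\omega$, tending uniformly to $\phi_0$ as $\omega\to0$, such that $G_\omega(y,D\phi_\omega)\le0$ and $G_0(y,D\phi_0)\le-c_1v^4$, where $c_1>0$.*

*Proof:* Put $\rho=(v^2+\omega^2q^2)^{1/2}$, $h=(\rho-4\omega)_+$ and $\phi_\omega=-\varepsilon\psi\,qv\,h^2$.

On $[-2,2]^2$ the field $(v,-\omega^2q)$ preserves $\rho$, and the derivative of $qv$ along it is $v^2-\omega^2q^2$. This is at least $\rho^2/2$ where $h>0$. Also $|D\phi_\omega|\le C\varepsilon\rho h$. So $G_\omega(y,D\phi_\omega)\le-\varepsilon\rho^2h^2/4$ on the square, if $\varepsilon$ is small.

Outside the square, $G_\omega(y,D\phi_\omega)\le-1/2$ for small $\varepsilon$. For $\omega=0$ we have $\rho=h=|v|$. ∎

**Theorem 3:** *For some $n$ there is a Hamiltonian $H\in C^\infty(\mathbb T^n\times\mathbb R^n)$, a quadratic polynomial in $p$ with $D_p^2H$ positive definite, such that the minimizers $u_k$ of*

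$$\int e^{kH(x,Du)}\,dx,$$

*normalized to have mean zero, do not converge uniformly as $k\to\infty$.*

*There is a Hamiltonian of the same kind on the closed unit ball of $\mathbb R^{n+1}$ for which the minimizers with zero boundary values do not converge uniformly.*

*Proof:* We place copies of $K_{j,0}$ and $K_{j,1}$ alternately along an extra coordinate $b$. Each copy will govern $u_k$ for one value of $k$.

**A) Construction of $H$.** For $i=0,1,\dots$, choose a point $x_j^i$ of $\gamma_j$ at which the lifted $x_1$ equals $i/2$. After passing to a subsequence in $j$, we may assume that $x_j^i\to x^i$ for every $i$, and that $f_{j,\sigma}\to f_\sigma$ uniformly. By convexity, $K_\infty(x,Df_\sigma)\le0$ a.e.

Put $\kappa=404/c$ and fix an integer $d\ge8\kappa$. Our variables are $x\in\mathbb T^{49}$, $d$ copies $y_1,\dots,y_d$ of $y$, and $b\in\mathbb R/\mathbb Z$. A linear change of variables makes their product a standard torus.

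Take smooth functions $\zeta_l(b)$ with values in $[0,1]$, whose supports are disjoint, avoid 0 and shrink to 0. Let $\zeta_l=1$ near a closed interval $J_l$ of positive length. Take a smooth $W_2(b)\ge0$ whose zero set is exactly $\{0\}\cup\bigcup J_l$.

We shall choose $\omega_l\to0$ and $j_l\to\infty$. Write $\sigma_l=l\bmod2$, $\tau_l=T_{j_l}$ and $k_l=\lceil\kappa\tau_l\log\tau_l\rceil$. Define

$$H_l=K_{j_l,\sigma_l}+\sum_{a=1}^dG_{\omega_l}(y_a,\pi_a)-\frac2{\tau_l},\qquad H_\infty=K_\infty+\sum_{a=1}^dG_0(y_a,\pi_a),$$

$$H=H_\infty+\sum_l\zeta_l(b)(H_l-H_\infty)+p_b^2-W_2(b).$$

Further, put

$$w_l^\sigma=f_{j_l,\sigma}(x)+\sum_a\phi_{\omega_l}(y_a),\qquad w^\sigma=f_\sigma(x)+\sum_a\phi_0(y_a).$$

Let $E_l$ be the ellipse $\{v^2+\omega_l^2q^2\le\omega_l^2\}$, and let $A_l=E_l^d\times J_l$.

At stage $l$ we take first $\omega_l>0$ so small, and then $j_l$ so large, that:

(i) the coefficients of $\zeta_l(H_l-H_\infty)$ have $C^l$ norm at most $2^{-l}$;

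(ii) $\tau_l\ge2\tau_{l-1}$ and $\tau_l|A_l|\ge l$;

(iii) $|H_l-H_\infty|\le1/k_i$ at the gradients of $w^0$ and $w^1$, for all $i<l$;

(iv) for $\sigma=0,1$, we have $H\le-2/\tau_l$ at the gradient of $w^\sigma+\zeta_l(w_l^\sigma-w^\sigma)$, a.e. on $\{0<\zeta_l<1\}$.

Only (iv) needs comment. As $\omega_l\to0$ and $j_l\to\infty$, the $b$-derivative of this function tends uniformly to 0. Its gradient in the other variables is a convex combination of $Dw^\sigma$ and $Dw_l^\sigma$, and $H_\infty\le o(1)$ at both. So $H\le o(1)-W_2$. Since $W_2$ has a positive lower bound on $\{0<\zeta_l<1\}$, (iv) can be achieved.

The differences $H_l-H_\infty$ are affine in the momenta. By (i), $H$ is smooth and has the stated form.

**B) An upper bound for the minimum.** Fix a large $l$, and write $\sigma=\sigma_l$, $\tau=\tau_l$, $k=k_l$. Consider the function

$$w=w^\sigma+\sum_{i\le l}\zeta_i(w_i^\sigma-w^\sigma).$$

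Almost everywhere, the value of $H$ at its gradient is bounded as follows.

- Where $\zeta_l=1$, it is at most $-2/\tau$, by Lemmas 7 and 8.
- Where $\zeta_i=1$ with $i<l$, it is at most $-1/\tau_i\le-2/\tau$, because $|K_{j,0}-K_{j,1}|\le1/T_j$.
- Where $0<\zeta_i<1$ with $i\le l$, it is at most $-2/\tau$, by (iv).
- Elsewhere it is at most $1/k-c_1\sum_av_a^4$, by (iii) and Lemma 8.

Since $k^{-d/4}\le\tau^{-2\kappa}\le Ce^{-2k/\tau}$, we obtain

$$\int e^{kH(\cdot,Du_k)}\le C\big(e^{-2k/\tau}+k^{-d/4}\big)\le Ce^{-2k/\tau}, \tag{5}$$

with $C$ independent of $l$.

**C) Consequences for $u_k$.** Let $\bar u(x)$ be the mean of $u_k(x,\cdot)$ over $A_l$, and write $K=K_{j_l,\sigma}$. On $A_l$ we have $W_1=W_2=0$ and $\zeta_l=1$. The field $(v,-\omega_l^2q)$ is divergence free and tangent to $\partial E_l$, so the terms of $H$ which are linear in the $\pi_a$ have mean zero.

Hence the mean of $H(\cdot,Du_k)$ over $A_l$ is at least $K(x,D\bar u)-2/\tau$. Jensen's inequality, (5) and (ii) give

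$$\int_{\mathbb T^{49}}e^{kK(x,D\bar u)}\,dx\le C/|A_l|\le\tau .$$

By Jensen's inequality again, the mean of $K(x,D\bar u)$ over any ball of radius $\tau^{-2}$ is at most $k^{-1}\log(C\tau^{99})\le100/(\kappa\tau)$.

Let $U_l(x)$ be the mean of $\bar u$ over the ball of this radius about $x$. Then $U_l\in C^1$. We have $|D_xK|\le C(1+|p|)\le C'(K+C')$. Convexity in $p$ now gives, for large $l$,

$$K(x,DU_l)\le\frac{100}{\kappa\tau}+\frac C{\tau^2}\le\frac{101}{\kappa\tau}=\frac c{4\tau}.$$

Let $i\not\equiv l\pmod2$. On the arc of $\gamma_{j_l}$ from $x^i_{j_l}$ to $x^{i+1}_{j_l}$, both $W$ and $\chi_\sigma$ vanish. Along this arc,

$$\frac d{dt}(U_l+cx_1)=X_{j_l}\cdot(DU_l+P)\le K(x,DU_l)\le\frac c{4\tau}.$$

We take each $x^i_j$ at the first time when the lifted $x_1$ reaches $i/2$. By Theorem 2 a), the arc then has duration at most $\tau$. Since $x_1$ gains $1/2$ on it,

$$U_l(x^{i+1}_{j_l})-U_l(x^i_{j_l})\le-c/4\qquad\text{for } i\not\equiv l\pmod2. \tag{6}$$

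**D) Conclusion on the torus.** Suppose that $u_k\to u$ uniformly. The substitution $v=\omega_lv'$ turns $E_l$ into the unit disc. So $U_l$ tends uniformly to the continuous function $U(x)$ obtained by averaging $u(x,(q_1,0),\dots,(q_d,0),0)$ over $d$ such discs.

The limit is the same for even and for odd $l$. Hence (6) gives $U(x^{i+1})\le U(x^i)-c/4$ for every $i$. This is impossible, because $U$ is bounded.

**E) The ball.** The torus $\mathbb T^n$ embeds as a hypersurface in $\mathbb R^{n+1}$. So we can identify $\mathbb T^n\times(-5,5)$ with an open subset of the unit ball. Call the last coordinate $t$.

On this set take the Hamiltonian $H+p_t^2-W_3(t)$. Here $W_3\ge0$ is smooth, vanishes for $|t|\le1$, and equals a large constant for $|t|\ge2$. By a partition of unity in $3<|t|<4$, join it to $|p|^2-1$ on the rest of the ball.

The functions $w$ in B) are uniformly bounded and uniformly Lipschitz. Multiply them by a cut-off equal to 1 for $|t|\le2$ and to 0 for $|t|\ge3$. If the constant is large enough, the new Hamiltonian is at most $-1$ at their gradients outside $\{|t|\le2\}$. Thus (5) holds for the minimizers with zero boundary values.

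The Jacobian of the identification is bounded above and below for $|t|\le4$. We now repeat C) and D), averaging also over $|t|\le1$. ∎

*Remark:* The sequence $u_k$ is equicontinuous, so it has at least two different uniform limit points. The function $F=e^H$ is smooth, positive and uniformly convex in $p$, and $\min_pF$ is smooth. It fails the hypotheses of Theorem 1 only because its minimum is not at $p=0$.

## 5. Examples

**Example 1:** Let $n=1$ and $F=p^2+V(x)$, with $V\ge0$ continuous. Prescribe values $y_1\le y_2$ at the left and right end-points. We claim that the limit in Theorem 1 is given by

$$u'=\sqrt{(M-V)_+},$$

where $M$ is chosen to fit the boundary values.

Here $h_u=\max(M,V)$. Let $S$ be a level set of $u-w$ as in the definition. Then $u-w$ falls to its value on $S$ just before the first point of $S$, or falls below it just after the last. So $w'>u'$ on sets of positive measure arbitrarily near a point of $S$, and $h_w\ge M$ at that point. As $h_w\ge V$ everywhere, $u$ is level minimal.

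For $V=1-x^2$ on $[-1,1]$ with zero boundary values, the limit is 0. The functions $\pm(1-x^2)/2$ are also absolute minimizers (compare [20]), but they are not level minimal.

**Example 2:** Theorem 1 does not extend to the functions $F(x,y,z)$ of [1]. On $[-1,1]$, with zero boundary values, take

$$F=F_0(x)+R(x,y,z),\qquad F_0=1-\frac{x^2}2,\qquad R=z^2+\sum_{j\ge2}\varepsilon_j\beta_j(x)\big(y-(-1)^ja\big)^2.$$

Here $\delta_j=4^{-j}$, and $\beta_j\not\equiv0$ is smooth, has values in $[0,1]$ and is supported in $[\delta_j,2\delta_j]$.

If $\varepsilon_j>0$ decreases fast enough, $F$ is $C^\infty$. It is positive, convex in $(y,z)$, and smallest in $z$ at $z=0$. The minimizers $u_k$ are unique.

Let $\zeta$ be a cut-off with $\zeta=1$ on $[-1/2,1/2]$ and $\zeta(\pm1)=0$, and put $f_j=(-1)^ja\zeta$. If $a>0$ and all $\varepsilon_i$ are small, then $R(x,f_j,f_j')\le x^2/4$. For $|x|<4\delta_j$, only the terms with $i>j$ contribute to this quantity.

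We compare $u_k$ with $f_j$, using $kF_0^{k-1}R\le F^k-F_0^k\le kF^{k-1}R$. This gives

$$(1-2\delta_j^2)^{k-1}\int_0^{2\delta_j}\Big(u_k'^2+\varepsilon_j\beta_j\big(u_k-(-1)^ja\big)^2\Big)dx\le C(1-4\delta_j^2)^{k-1}+C\sum_{i>j}\varepsilon_i .$$

Given $\varepsilon_j$, choose first $k=k_j$ large and then the later $\varepsilon_i$ small. The integral can be made so small that $|u_{k_j}(0)-(-1)^ja|<a/2$. Hence $u_k(0)$ diverges.
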